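\documentclass[final,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newdefinition{rmk}{Remark}[section]
\newdefinition{defe}{Definition}[section]

\begin{document}
\begin{frontmatter}

\title{Analysis vs Synthesis by Second Differences -- A Short Proof of the Degree Gap on Connected Circulant Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kotzagiannidis and Davies showed that on a banded circulant graph containing the simple cycle, the cosparse analysis model of the Laplacian is piecewise linear and the sparse synthesis model of its pseudoinverse is piecewise quadratic, both up to an invertible factor determined by the graph. We give a short, self-contained proof in which no entry of a pseudoinverse is computed. Once the factor is removed, the second difference of a signal away from its knots is zero in the first model and constant in the second. The argument also gives the converse statements, and it applies to every connected undirected circulant graph with positive weights. It further yields the companion theorem for the parametric graph Laplacian, for any nonempty support, provided that the corresponding factor is invertible.
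\end{abstract}

\end{frontmatter}

\section{Introduction}
A matrix ${\bf \Omega}$ defines two sparse signal models. The \textit{analysis} model requires ${\bf \Omega x}$ to vanish on a prescribed index set, and the \textit{synthesis} model builds ${\bf x}$ from the columns of the Moore-Penrose Pseudoinverse (MPP) ${\bf \Omega}^{\dagger}$ with the remaining indices \cite{elad}, \cite{cos}. The two agree when ${\bf \Omega}$ is invertible, but they need not agree when it is singular, as a graph Laplacian ${\bf L}$ always is.

The main theorem of Kotzagiannidis and Davies (Thm.\ 4.1, \cite{kd}) identifies the difference on circulant graphs which have $1$ among their generators and bandwidth less than half the number of vertices. Here ${\bf L}={\bf P}{\bf L}_C$, where ${\bf L}_C$ is the Laplacian of the simple cycle and ${\bf P}$ is invertible. The theorem gives a formula for the analysis subspaces and states that, up to the `perturbation' ${\bf P}^{-1}$, analysis signals are piecewise linear and synthesis signals are piecewise quadratic. Our purpose is to simplify its proof.

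\medskip
\noindent{\bf Why Second Differences?}\\
The proof in \cite{kd} puts the analysis model into synthesis form and then inspects the atoms. It imports a closed form for ${\bf L}_C^{\dagger}$ from \cite{ellis}, subtracts two columns on three index ranges to see the quadratic terms cancel, computes the MPP of the cycle's incidence matrix, and passes to other graphs by Fourier diagonalization. The parametric version (Thm.\ 4.2, \cite{kd}) rests on two further closed forms, whose derivations are considerably longer.

We go in the opposite direction and put the synthesis model into analysis form. Off the support, the analysis model says that ${\bf Lx}$ is \textit{zero}, and the synthesis model says that ${\bf Lx}$ is \textit{constant}. Since $-{\bf Lx}$ is the second difference of ${\bf Px}$, the degrees one and two can be read off, and none of the computations above is needed.

\medskip
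\noindent{\bf Contributions.}
\begin{enumerate}
\item A proof of (Thm.\ 4.1, \cite{kd}) which uses no formula for a Green's function. It holds on all connected undirected circulant graphs with positive weights and determines exactly which piecewise polynomials occur (Thm.\ \ref{main}).
\item A proof of (Thm.\ 4.2, \cite{kd}) by the same argument, without the requirement that the support contain three consecutive vertices (Thm.\ \ref{main2}). As in \cite{kd}, the graph factor must be invertible. Rem.\ \ref{except} shows that this hypothesis cannot be dropped and corrects one degenerate case.
\end{enumerate}

\noindent{\bf Related Work.}
The theorem was announced without proof in \cite{conf}, and the proof in \cite{kd} is the only earlier one known to us. We keep two of its ideas, and prove both below: the Fredholm constraint on the analysis coefficients, and the factorization through the cycle, which builds on the vanishing moments found in \cite{splines}.

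The closest work in method is that of Plonka, Hoffmann and Weickert \cite{plonka}. They derive the closed form of ${\bf L}_C^{\dagger}$ from the constant second difference of one column (Thm.\ 2.2 there; see also Rem.\ 4.5 of \cite{kd}), and they identify the analysis model of the path graph with linear interpolation (Sect.\ 3.3 there). On the cycle itself, these objects belong to the theory of discrete periodic splines and Bernoulli functions \cite{mp}, \cite{besp}. Fageot and Simeoni (Prop.\ 3, \cite{fs}) prove a continuous periodic analogue of our Prop.\ \ref{ana}, and observe that a nullspace term prevents the Green's function from being a spline. Synthesis forms of rank-deficient analysis estimators are studied in \cite{ov}. Our ingredients are thus elementary and known. The saving comes from applying the difference equation to a whole subspace at once, so that its boundary conditions never have to be solved.

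\medskip
Sect.\ 2 fixes notation, and Sect.\ 3 describes the two models on general graphs. Sect.\ 4 proves the main theorem and then its parametric version, and Sect.\ 5 concludes. The appendix contains a decay estimate on which no theorem depends.

\section{Preliminaries}
\subsection{Notation}
Let $N\geq 3$ and $V=\{0,\dots,N-1\}$. We identify a vector ${\bf x}$ of length $N$ with its $N$-periodic extension $x(n)$, $n\in\mathbb{Z}$, and write $\bar{x}$ for its mean and ${\bf 1}$ for the all-ones vector. Scalars are real until Sect.\ 4.3, but Props.\ \ref{ana} and \ref{syn} hold over both $\mathbb{R}$ and $\mathbb{C}$.

Throughout, $\Lambda\subsetneq V$ is the \textit{cosupport} and $K=V\setminus\Lambda\neq\emptyset$ is the \textit{support}. The matrix ${\bf \Psi}_{\Lambda}$ restricts a vector to $\Lambda$, so that ${\bf \Psi}_K^T$ extends a vector on $K$ by zeros.

Let ${\bf \Omega}$ be a normal matrix, and let ${\bf \Pi}$ be the orthogonal projector onto its nullspace $N({\bf \Omega})$. The range of ${\bf \Omega}$ is $N({\bf \Omega})^{\perp}$. The MPP inverts ${\bf \Omega}$ on this range and vanishes on $N({\bf \Omega})$, so that
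\begin{equation}\label{mpp}
{\bf \Omega}{\bf \Omega}^{\dagger}={\bf \Omega}^{\dagger}{\bf \Omega}={\bf I}-{\bf \Pi},\qquad
{\bf \Pi}{\bf \Omega}={\bf \Pi}{\bf \Omega}^{\dagger}={\bf \Omega}^{\dagger}{\bf \Pi}={\bf 0}.
\end{equation}

\subsection{Graphs and Piecewise Polynomials}
All graphs are undirected, with positive edge weights collected in the adjacency matrix ${\bf A}$. The Laplacian ${\bf L}=\mathrm{diag}({\bf A1})-{\bf A}$ is symmetric and satisfies ${\bf x}^T{\bf Lx}=\sum_{m<n}A_{m,n}(x(m)-x(n))^2$. On a connected graph its nullspace therefore consists of the constants, and ${\bf \Pi x}=\bar{x}{\bf 1}$.

\begin{defe}
The \textit{knots} are the integers in $K+N\mathbb{Z}$. A \textit{segment} is an integer interval $[a,b]$ between two successive knots, both endpoints included. A signal is \textit{piecewise linear} (\textit{piecewise quadratic}) if on each segment it agrees with a polynomial of degree at most one (two).
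\end{defe}
The interior points of the segments are exactly the integers in $\Lambda+N\mathbb{Z}$. Restricted to $V$, such a signal is a piecewise polynomial in the sense of (Def.\ 2.2, \cite{kd}), with pieces starting at the vertices of $K\cup\{0\}$.

\subsection{Circulant Graphs}
Let ${\bf Z}$ be the cyclic shift, $({\bf Zx})(n)=x(n+1)$. Circulant matrices are the polynomials in ${\bf Z}$. They commute with one another and, since ${\bf Z}^T={\bf Z}^{N-1}$, they are normal. The circulant graph $G_S$ with generating set $S\subset\{1,\dots,\lfloor N/2\rfloor\}$ has
\[
{\bf A}=\sum_{j\in S}d_j({\bf Z}^j+{\bf Z}^{-j}),\qquad
{\bf L}=\sum_{j\in S}d_j({\bf I}-{\bf Z}^j)^T({\bf I}-{\bf Z}^j),
\]
where $d_j>0$ is the weight of the edges $\{n,n+j\}$, or half that weight if $j=N/2$. The simple cycle has incidence matrix ${\bf S}_C={\bf I}-{\bf Z}$ and Laplacian ${\bf L}_C={\bf S}_C^T{\bf S}_C$. The nullspace of both consists of the constants.

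\section{The (Co)sparse Models on General Graphs}
For a normal $N\times N$ matrix ${\bf \Omega}$, the analysis and synthesis subspaces are
\[
\mathcal{A}({\bf \Omega})=N({\bf \Psi}_{\Lambda}{\bf \Omega}),\qquad
\mathcal{V}({\bf \Omega})=\{{\bf \Omega}^{\dagger}{\bf u}:\ {\bf u}\text{ is supported in }K\}.
\]
We describe each in the terms of the other.

\subsection{The Analysis Model in Synthesis Form}
\begin{prop}\label{ana}
We have ${\bf x}\in\mathcal{A}({\bf \Omega})$ if and only if ${\bf x}={\bf h}+{\bf \Omega}^{\dagger}{\bf u}$, where ${\bf h}\in N({\bf \Omega})$, ${\bf u}$ is supported in $K$, and ${\bf \Pi u}={\bf 0}$. The same holds if ${\bf \Pi u}$ is only required to vanish on $\Lambda$.
\end{prop}
\begin{proof}
Given ${\bf x}\in\mathcal{A}({\bf \Omega})$, take ${\bf h}={\bf \Pi x}$ and ${\bf u}={\bf \Omega x}$, and use Eq.\ (\ref{mpp}). Conversely, under either condition, ${\bf \Omega x}={\bf u}-{\bf \Pi u}$ vanishes on $\Lambda$.
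\end{proof}
As in \cite{kd}, let ${\bf W}$ be the $|K|\times(|K|-1)$ matrix whose $r$-th column consists of $r-1$ zeros, the entry $|K|-r$, and then $|K|-r$ entries equal to $-1$. These columns are independent and each sums to zero, so they form a basis of the zero-sum vectors on $K$. On a connected graph, Prop.\ \ref{ana} thus reads
\begin{equation}\label{general}
\mathcal{A}({\bf L})=\{z{\bf 1}+{\bf L}^{\dagger}{\bf \Psi}_K^T{\bf Wc}:\ z\in\mathbb{R},\ {\bf c}\in\mathbb{R}^{|K|-1}\},
\end{equation}
which is (Thm.\ 3.1, \cite{kd}).

\subsection{The Synthesis Model in Analysis Form}
\begin{prop}\label{syn}
We have ${\bf x}\in\mathcal{V}({\bf \Omega})$ if and only if ${\bf \Pi x}={\bf 0}$ and ${\bf \Omega x}$ agrees on $\Lambda$ with some ${\bf h}\in N({\bf \Omega})$.
\end{prop}
\begin{proof}
Given ${\bf x}={\bf \Omega}^{\dagger}{\bf u}$ with ${\bf u}$ supported in $K$, take ${\bf h}=-{\bf \Pi u}$ and use Eq.\ (\ref{mpp}). Conversely, ${\bf u}={\bf \Omega x}-{\bf h}$ is supported in $K$, and ${\bf \Omega}^{\dagger}{\bf u}={\bf x}-{\bf \Pi x}={\bf x}$.
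\end{proof}
On a connected graph, $\mathcal{V}({\bf L})$ is therefore the space of mean-zero signals whose Laplacian is constant on $\Lambda$.

\section{The (Co)sparse Models on Circulant Graphs}
\subsection{The Simple Cycle}
\begin{lem}\label{cycle}
Let $\gamma\in\mathbb{R}$. Then ${\bf L}_C{\bf y}$ equals $-2\gamma$ on $\Lambda$ if and only if $y(n)-\gamma n^2$ is an affine function of $n$ on each segment.
\end{lem}
\begin{proof}
The second difference of $y$ is $y(n+1)-2y(n)+y(n-1)=-({\bf L}_C{\bf y})(n)$, and that of $\gamma n^2$ is $2\gamma$. Both conditions therefore say that $y(n)-\gamma n^2$ has constant increments along each segment.
\end{proof}

\subsection{General Circulant Graphs}
Put
\[
{\bf Q}_j={\bf I}+{\bf Z}+\dots+{\bf Z}^{j-1},\qquad {\bf P}=\sum_{j\in S}d_j{\bf Q}_j^T{\bf Q}_j.
\]
Since ${\bf Q}_j^T{\bf Q}_j=\sum_{|r|<j}(j-|r|){\bf Z}^r$, this is the matrix called ${\bf P}_{G_S}$ in \cite{kd}.

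\begin{lem}\label{factor}
If $G_S$ is connected, then ${\bf L}={\bf L}_C{\bf P}$, the matrix ${\bf P}$ is invertible, and ${\bf P}{\bf L}^{\dagger}={\bf L}_C^{\dagger}$.
\end{lem}
\begin{proof}
The factorization follows from ${\bf I}-{\bf Z}^j={\bf S}_C{\bf Q}_j$. If ${\bf Px}={\bf 0}$, then ${\bf Lx}={\bf 0}$, so ${\bf x}$ is constant, and ${\bf P1}=(\sum_j j^2d_j){\bf 1}$ forces ${\bf x}={\bf 0}$. Finally, ${\bf L}$ and ${\bf L}_C$ share the projector ${\bf \Pi}=\frac1N{\bf 1}{\bf 1}^T$, which is circulant and so commutes with ${\bf P}$. By Eq.\ (\ref{mpp}),
\[
{\bf L}_C^{\dagger}={\bf L}_C^{\dagger}{\bf L}{\bf L}^{\dagger}={\bf L}_C^{\dagger}{\bf L}_C{\bf P}{\bf L}^{\dagger}=({\bf I}-{\bf \Pi}){\bf P}{\bf L}^{\dagger}={\bf P}{\bf L}^{\dagger}.\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Let $G_S$ be a connected circulant graph with positive weights, and let $K\neq\emptyset$.
\begin{enumerate}
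\item[$(i)$] The analysis subspace is
\[
N({\bf \Psi}_{\Lambda}{\bf L})=\{z{\bf 1}+{\bf P}^{-1}{\bf L}_C^{\dagger}{\bf \Psi}_K^T{\bf Wc}:\ z\in\mathbb{R},\ {\bf c}\in\mathbb{R}^{|K|-1}\},
\]
and each ${\bf L}_C^{\dagger}{\bf \Psi}_K^T{\bf Wc}$ equals ${\bf S}_C^{\dagger}{\bf t}$ for some ${\bf t}\in\mathbb{R}^N$.
\item[$(ii)$] A signal ${\bf x}$ lies in the analysis subspace if and only if ${\bf Px}$ is piecewise linear. In particular, each ${\bf L}_C^{\dagger}{\bf \Psi}_K^T{\bf Wc}$ is piecewise linear.
\item[$(iii)$] A signal ${\bf x}$ lies in the synthesis subspace if and only if ${\bf Px}$ has mean zero and is piecewise quadratic, with the same coefficient $\gamma$ of $n^2$ on all segments. For ${\bf x}={\bf L}^{\dagger}{\bf u}$ with ${\bf u}$ supported in $K$, one can take $\gamma=\bar{u}/2$.
\end{enumerate}
\end{thm}
\begin{proof}
$(i)$ Substitute ${\bf L}^{\dagger}={\bf P}^{-1}{\bf L}_C^{\dagger}$ in Eq.\ (\ref{general}). Any ${\bf y}$ in the range of ${\bf L}_C^{\dagger}$ has mean zero, so ${\bf y}={\bf S}_C^{\dagger}{\bf t}$ with ${\bf t}={\bf S}_C{\bf y}$, by Eq.\ (\ref{mpp}).

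$(ii)$ Since ${\bf Lx}={\bf L}_C({\bf Px})$, this is Lemma \ref{cycle} with $\gamma=0$. For the last claim, take $z=0$ in $(i)$.

$(iii)$ The mean of ${\bf Px}$ is $(\sum_j j^2d_j)\bar{x}$. By Prop.\ \ref{syn}, we thus have ${\bf x}\in\mathcal{V}({\bf L})$ if and only if ${\bf Px}$ has mean zero and ${\bf L}_C({\bf Px})$ is constant on $\Lambda$. Call this constant $-2\gamma$ and apply Lemma \ref{cycle}. For ${\bf x}={\bf L}^{\dagger}{\bf u}$ we have ${\bf Lx}={\bf u}-\bar{u}{\bf 1}$, which equals $-\bar{u}$ on $\Lambda$.
\end{proof}
Every circulant graph with $1\in S$ is connected, so the theorem contains (Thm.\ 4.1, \cite{kd}).

\begin{rmk}
The gap in degree is attained. If $\Lambda\neq\emptyset$, some segment has at least three points, so $\gamma$ is determined by the signal. Each atom ${\bf L}^{\dagger}{\bf e}_j$, where ${\bf e}_j$ is the canonical basis vector at $j\in K$, has $\gamma=1/(2N)\neq0$ and so lies outside the analysis subspace. The zero-sum constraint imposed by ${\bf W}$ is precisely the condition $\gamma=0$.
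\end{rmk}

\begin{rmk}
The closed form of \cite{ellis}, which is an input to the proof in \cite{kd}, is now a consequence. For $K=\{0\}$, part $(iii)$ shows that ${\bf y}={\bf L}_C^{\dagger}{\bf e}_0$ is a quadratic on $[0,N]$ with leading coefficient $1/(2N)$. The conditions $y(0)=y(N)$ and $\bar{y}=0$ then give
\[
y(n)=\frac{n(n-N)}{2N}+\frac{N^2-1}{12N},\qquad 0\leq n\leq N.
\]
\end{rmk}

\subsection{The Parametric Graph Laplacian}
Signals are now complex. For $\alpha\in\mathbb{C}$, the parametric Laplacians of $G_S$ and of the cycle, introduced in \cite{splines}, are
\[
{\bf L}_{\alpha}=\sum_{j\in S}d_j\left(2\cos(\alpha j){\bf I}-{\bf Z}^j-{\bf Z}^{-j}\right),\qquad
{\bf L}_{C,\alpha}=2\cos(\alpha){\bf I}-{\bf Z}-{\bf Z}^{-1}.
\]
Write $\sum_j d_j(z^j+z^{-j})=f(z+z^{-1})$ with a polynomial $f$. By the factor theorem, $f(2\cos\alpha)-f(s)=(2\cos\alpha-s)g(s)$ for a polynomial $g$. Hence
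\begin{equation}\label{factor2}
{\bf L}_{\alpha}={\bf L}_{C,\alpha}{\bf P}_{\alpha},\qquad {\bf P}_{\alpha}=g({\bf Z}+{\bf Z}^{-1}).
\end{equation}
The polynomial quotient is unique, so ${\bf P}_{\alpha}$ is the factor used in \cite{kd}, where it is assumed to be positive definite. We only need it to be invertible.

Let $v_{\pm}(n)=e^{\pm i\alpha n}$. When $\alpha\in\frac{2\pi}{N}\mathbb{Z}$ these sequences are $N$-periodic, and we put ${\bf E}_{\alpha}={\bf v}_+{\bf v}_+^H+{\bf v}_-{\bf v}_-^H$.

\begin{thm}\label{main2}
Suppose that ${\bf P}_{\alpha}$ is invertible, and let $K\neq\emptyset$.
\begin{enumerate}
\item[$(i)$] If $\alpha\notin\pi\mathbb{Z}$, then ${\bf x}\in\mathcal{A}({\bf L}_{\alpha})$ if and only if ${\bf P}_{\alpha}{\bf x}$ is a linear combination of $e^{i\alpha n}$ and $e^{-i\alpha n}$ on each segment. If $\alpha\in\pi\mathbb{Z}$, the same holds with $e^{i\alpha n}$ and $ne^{i\alpha n}$.
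\item[$(ii)$] If $\alpha\notin\frac{2\pi}{N}\mathbb{Z}$, then ${\bf L}_{\alpha}$ is invertible, and both $\mathcal{A}({\bf L}_{\alpha})$ and $\mathcal{V}({\bf L}_{\alpha})$ equal the range of ${\bf L}_{\alpha}^{-1}{\bf \Psi}_K^T$.
\item[$(iii)$] If $\alpha\in\frac{2\pi}{N}\mathbb{Z}\setminus\pi\mathbb{Z}$, then $N({\bf L}_{\alpha})=\mathrm{span}({\bf v}_+,{\bf v}_-)$ and
\[
\mathcal{A}({\bf L}_{\alpha})=N({\bf L}_{\alpha})+{\bf L}_{\alpha}^{\dagger}{\bf \Psi}_K^T\,N({\bf \Psi}_{\Lambda}{\bf E}_{\alpha}{\bf \Psi}_K^T).
\]
The last nullspace may be replaced by its subspace $N({\bf E}_{\alpha}{\bf \Psi}_K^T)$, which has dimension $|K|-2$ if $K$ contains two consecutive vertices.
\item[$(iv)$] For $\alpha$ as in $(iii)$, we have ${\bf x}\in\mathcal{V}({\bf L}_{\alpha})$ if and only if ${\bf P}_{\alpha}{\bf x}$ is orthogonal to ${\bf v}_{\pm}$ and on each segment has the form
\[
(\beta_++\gamma_+n)e^{i\alpha n}+(\beta_-+\gamma_-n)e^{-i\alpha n},
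\]
where $\beta_{\pm}$ may depend on the segment and $\gamma_{\pm}$ do not.
\end{enumerate}
\end{thm}
\begin{proof}
For any sequence $y$, let $(Ty)(n)=2\cos(\alpha)y(n)-y(n+1)-y(n-1)$. With ${\bf y}={\bf P}_{\alpha}{\bf x}$, Eq.\ (\ref{factor2}) gives ${\bf L}_{\alpha}{\bf x}=Ty$.

$(i)$ On a segment, a sequence with $Ty=0$ at the interior points is determined by its first two values. The two stated sequences are solutions, and they are independent on any two consecutive integers, so they span all solutions.

$(ii)$ Since ${\bf P}_{\alpha}$ is invertible and commutes with ${\bf L}_{C,\alpha}$, we have $N({\bf L}_{\alpha})=N({\bf L}_{C,\alpha})$. The eigenvalue of ${\bf L}_{C,\alpha}$ on $e^{2\pi ikn/N}$ is $2\cos\alpha-2\cos(2\pi k/N)$, which vanishes exactly when $\alpha\equiv\pm2\pi k/N$ modulo $2\pi$. Thus ${\bf L}_{\alpha}$ is invertible in the present case, and the two subspaces coincide by their definitions.

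$(iii)$ The same eigenvalues show that the nullspace has the orthogonal basis ${\bf v}_+,{\bf v}_-$, so that ${\bf \Pi}={\bf E}_{\alpha}/N$. Both formulas now follow from Prop.\ \ref{ana}. If $K$ contains two consecutive vertices, then ${\bf v}_{\pm}$ are independent on $K$, and ${\bf E}_{\alpha}{\bf \Psi}_K^T$ has rank two.

$(iv)$ The projector ${\bf \Pi}$ is circulant, so ${\bf \Pi x}={\bf 0}$ if and only if ${\bf \Pi y}={\bf 0}$. The remaining condition of Prop.\ \ref{syn} is that $Ty$ agree on $\Lambda$ with some ${\bf h}\in\mathrm{span}({\bf v}_+,{\bf v}_-)$. Since
\[
T(ne^{\pm i\alpha n})=\mp2i\sin(\alpha)\,e^{\pm i\alpha n}\qquad\text{and}\qquad\sin\alpha\neq0,
\]
these ${\bf h}$ are exactly the sequences $Tp$ with $p(n)=n(\gamma_+e^{i\alpha n}+\gamma_-e^{-i\alpha n})$. The condition is therefore that, for one such $p$, we have $T(y-p)=0$ at the interior points of all segments. The solutions of this equation were found in $(i)$.
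\end{proof}

\begin{rmk}\label{except}
Two points in \cite{kd} need care. First, the hypothesis on ${\bf P}_{\alpha}$ is needed even when $\alpha\notin\frac{2\pi}{N}\mathbb{Z}$, contrary to (Property 4.2, \cite{kd}). Take $N=8$, $S=\{1,2\}$, unit weights and $\alpha=2\pi/3$. Then ${\bf L}_{\alpha}=-2{\bf I}-{\bf A}$, which annihilates $x(n)=i^n$.

Second, $\alpha\equiv\pi$ modulo $2\pi$ with $N$ odd falls under the nonsingular case of (Thm.\ 4.2, \cite{kd}), but there the pieces must be read as $(\beta+\gamma n)(-1)^n$, as in $(i)$. Pure exponentials do not suffice: adjacent segments share an endpoint, so all pieces $\beta(-1)^n$ would have the same $\beta$, and the odd period would force $\beta=0$. Neither point affects Thm.\ \ref{main}.
\end{rmk}

\section{Conclusion}
For a normal operator, the analysis model prescribes that ${\bf \Omega x}$ vanish on the cosupport. The synthesis model prescribes that it agree there with a null vector, and that ${\bf x}$ be orthogonal to the nullspace. On a connected circulant graph, the conditions on the cosupport are the homogeneous and the constantly forced versions of one second-order difference equation. This accounts for the gap in degree found in \cite{kd}, and the closed form of the cycle's Green's function follows as a by-product.

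\appendix
\section{}
The word `perturbation' is justified in \cite{kd} by citing the decay of inverses of banded matrices \cite{demko}, \cite{volkov}. For completeness we prove such a bound, using the simplest case of the polynomial approximation idea of \cite{demko}.

Let $1\in S$ and $M=\max S\geq2$ (for $M=1$ we have ${\bf P}=d_1{\bf I}$). Put $\mu=\sum_j j^2d_j$ and $\rho=1-d_1/\mu$. Since ${\bf Q}_1={\bf I}$ and $\|{\bf Q}_j\|_2\leq j$, the spectrum of the symmetric matrix ${\bf P}$ lies in $[d_1,\mu]$. Hence ${\bf B}={\bf I}-{\bf P}/\mu$ has norm at most $\rho<1$, and ${\bf P}^{-1}=\mu^{-1}\sum_{k\geq0}{\bf B}^k$. If the vertices $m$ and $n$ are at distance $\delta$ on the cycle, then ${\bf B}^k(m,n)=0$ whenever $k(M-1)<\delta$. Summing the remaining terms gives
\[
|{\bf P}^{-1}(m,n)|\leq d_1^{-1}\rho^{\,\delta/(M-1)}.
\]

\end{document}
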